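# Sharp Minimax Rates for Joint Estimation of Multiple Precision Matrices under Matrix ℓ₁ Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Measurements from $K$ related populations lead to the problem of estimating $K$ Gaussian precision matrices of dimension $p$ from $n$ observations in total. We study the entry-wise loss of Cai, Li, Liu and Xie (2016), without requiring any entry to be zero. Let $M$ bound the matrix $\ell_1$ norm of each matrix, and let $L$ bound that of their entry-wise absolute maximum. When $KM\lesssim(n\log p)^{1/2}$ and $p$ is polynomially large, the squared minimax rate is

$$\min\Big\{1,\ \frac Kn+\frac{ML\log p}{n}+\frac{KM^2}{n}\log\Big(1+\frac LM\sqrt{\frac{\log p}{K}}\Big)\Big\}.$$

A polynomial-time screening and refitting method attains it without knowledge of $M$ or $L$. For $L\asymp M$, this removes the factor $(\log K)^{1/2}$ from the earlier bound, lifts the restriction $K=o(\log p)$, and reveals a new term of order $M(K\log p)^{1/4}n^{-1/2}$. For $L\asymp KM$, it shows that no estimator satisfies the earlier bound in its stated generality.

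KEYWORDS: Adaptive estimation; Gaussian graphical model; Minimax lower bound; Precision matrices; Sample splitting; Screening

## 1. INTRODUCTION

The precision matrix $\Omega=\Sigma^{-1}$ of a Gaussian vector records how each pair of coordinates interacts once the others are held fixed. Its nonzero off-diagonal entries are the edges of the Gaussian graphical model. An error bound that holds uniformly over the entries therefore tells us which interactions can be trusted.

For a single matrix, such bounds are well developed. Cai, Liu and Luo (2011) introduced constrained $\ell_1$ minimization. The version in Cai, Liu and Zhou (2016) has entry-wise error of order $M(\log p/n)^{1/2}$, where $M$ is the matrix $\ell_1$ norm. Ren, Sun, Zhang and Zhou (2015) found the optimal entry-wise rate for graphs of given maximum degree.

When data come from several tissues or disease states, one hopes to do better by pooling. Guo, Levina, Michailidis and Zhu (2011) and Danaher, Wang and Witten (2014) proposed penalized likelihoods, and Lee and Liu (2015) separated common and individual components. Ren, Kang, Fan and Lv (2019) developed entry-wise inference when the union of the graphs has small degree. Bhowal, Paul, Basak and Das (2026) proved sup-norm bounds under a common support and an irrepresentability condition. None of these results gives the minimax rate under norm constraints alone.

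The closest work is Cai, Li, Liu and Xie (2016), hereafter CLLX. Let group $k$ have $n_k$ observations and precision matrix $\Omega^{(k)}=(\omega^{(k)}_{ij})$. Put $n=\sum_kn_k$, $w_k=n_k/n$, and

$$D(\hat\Omega,\Omega)=\max_{i,j}\Big\{\sum_{k=1}^Kw_k\big(\hat\omega^{(k)}_{ij}-\omega^{(k)}_{ij}\big)^2\Big\}^{1/2},\qquad M(\Omega)=\max_{j}\max_k\sum_{i}|\omega^{(k)}_{ij}|.$$

Their Theorem 1 states that a joint constrained estimator satisfies

$$D(\hat\Omega,\Omega)\le C\,M(\Omega)\Big(\frac{\log K\cdot\log p}{n}\Big)^{1/2}\tag{1}$$

with probability tending to one. It requires $K=o(\log p)$ and assumes no similarity among the matrices.

In this paper we show that the gain from pooling is governed by a second quantity,

$$L(\Omega)=\max_j\sum_i\max_k|\omega^{(k)}_{ij}|,\qquad M(\Omega)\le L(\Omega)\le KM(\Omega).$$

The ratio $L/M$ is bounded when the groups have entries of comparable magnitude in the same places, whatever their signs. It can be of order $K$ when the supports are unrelated. We find the minimax rate for every value of this ratio, with $K$ allowed to be far larger than $\log p$. In the range of CLLX the rate is $(ML\log p/n)^{1/2}$. This is strictly faster than (1) when $L=o(M\log K)$. When $L/(M\log K)\to\infty$, the bound (1) is unattainable, so their theorem needs an additional hypothesis.

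Several ingredients come from earlier work. Greedy selection across tasks appears in Tropp, Gilbert and Strauss (2006) and Kolar and Xing (2010), and Jalali and Sanghavi (2012) combine shared and individual selections. Our contraction lemma is a standard argument for forward regression; see Das and Kempe (2011). The final step uses the pairwise regression of Ren et al. (2015) on held-out data, as Fan, Guo and Hao (2012) do for variance estimation. Thresholded chi-squared statistics and the form of the logarithmic term come from sparse detection (Collier, Comminges and Tsybakov (2017); Liu, Gao and Samworth (2021); Knight and Chhor (2026)). The lower bound builds on the single-group constructions of Ren et al. (2015) and Cai and Guo (2017). The main new step is a screening rule that reduces the bias of all $K$ regressions to the level set by the detection boundary, while using only a fraction of $n/K$ regressors per group.

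Section 2 defines the estimator. Section 3 states the upper and lower bounds and their consequences, and Section 4 describes what remains open. The proofs follow the references.

## 2. METHODOLOGY

We write $|\cdot|_2$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $e_j$ for the $j$-th unit vector, and $y_+=\max(y,0)$. For $a\in\mathbb R^K$, let $\|a\|_K=(K^{-1}\sum_ka_k^2)^{1/2}$. Group $k$ consists of $n_k$ independent copies of $X^{(k)}\sim N_p(\mu^{(k)},(\Omega^{(k)})^{-1})$, and $m=\min_kn_k\ge40$.

### 2.1 The Joint Screening Method

For every node $j$ and group $k$, we build a set of regressors in $R=\lfloor(m/40)^{1/3}\rfloor$ rounds. The rounds are numbered backwards, $u=R,\dots,1$, and later rounds receive more data. Let

$$s_u=\Big\lfloor\frac{m}{20u^3}\Big\rfloor\ge2,\qquad m_u=3\sum_{v=u}^Rs_v.$$

Then $\sum_um_u=3\sum_vvs_v\le m/4$. In each group, set aside disjoint batches of sizes $m_R,\dots,m_1$, and keep the remaining observations for refitting.

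Fix $j$ and start with $S^{(k)}=\emptyset$ for all $k$. In round $u$, put $s=s_u$ and $t=20(u\log p)^{1/2}$, and carry out three steps. Throughout, $l\ne j$, and ties in rankings are broken by index.

1. *Residual signs.* Let $\mathbf X^{(k)}$ be the $m_u\times p$ batch from group $k$. Using only its columns in $S^{(k)}$, choose an $m_u\times2s$ matrix $Q$ with orthonormal columns that are orthogonal to those columns and to the constant vector. Put $Y^{(k)}=Q'\mathbf X^{(k)}$ and
$$z_{lk}=\frac1{\sqrt s}\sum_{i=1}^{s}\operatorname{sgn}\big(Y^{(k)}_{il}Y^{(k)}_{ij}\big),\qquad \tilde z_{lk}=\frac1{\sqrt s}\sum_{i=s+1}^{2s}\operatorname{sgn}\big(Y^{(k)}_{il}Y^{(k)}_{ij}\big).$$
Each zero product receives an independent fair sign.

2. *Joint ranking.* Let $\phi_b(z)=(|z|-b)_+^2$. Let $\mu_b=E\phi_b(z)$ when $\sqrt s\,z$ is a sum of $s$ independent fair signs. Compute
$$F_{lb}=\Big\{\sum_k\phi_b(z_{lk})\Big\}^{1/2},\qquad G_l=\max_{b\in\{0,1,\dots,p\}}\big\{(F_{lb}-t)_+^2-K\mu_b\big\}.$$
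Let $\pi_l$ be the rank of $G_l$ in decreasing order.

3. *Selection.* Let $T^{(k)}$ contain all $l$ with $\pi_l\le s$. From the other indices, add the $2s$ with the largest values of
$$|\tilde z_{lk}|-c_l,\qquad c_l=2\{\log(\pi_l/s)\}^{1/2},$$
or all of them if fewer remain. Replace $S^{(k)}$ by $S^{(k)}\cup T^{(k)}$.

Before round $u$ we have $|S^{(k)}|\le m_u-3s_u$, so $Q$ exists. Denote the final sets by $S^{(k)}_j$. Each has at most $3\sum_us_u\le0.19m$ elements.

Step 2 finds variables that are weak in each group but visible in aggregate. Step 3 lets a group add variables of its own, and demands more evidence for those ranked low jointly.

### 2.2 Refitting and Computation

Let $\kappa$ be the eigenvalue bound in Section 3. For an entry $(i,j)$, put $I=\{i,j\}$, a singleton if $i=j$, and $J=(S^{(k)}_i\cup S^{(k)}_j)\setminus I$. On the held-out observations of group $k$, regress $X_I$ on $X_J$ and an intercept. The residual degrees of freedom satisfy $f\ge0.75m-1-0.38m\ge m/3$. Let $\hat\Theta$ be the residual cross-product matrix divided by $f$. The estimate $\hat\omega^{(k)}_{ij}$ is the $(i,j)$ entry of $\hat\Theta^{-1}$, clipped to $[-\kappa,\kappa]$.

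The method uses only linear algebra, binomial sums and sorting, so its cost is polynomial in $n$ and $p$. It does not use $M$ or $L$, and $\kappa$ enters only through the clipping.

## 3. THEORETICAL PROPERTIES

### 3.1 Estimation Error Bound

Fix $\kappa\ge2$, $C_0\ge1$ and $\nu>1$. For $2\le M\le L\le KM$, let $\mathcal U(M,L)$ be the set of tuples $\Omega=(\Omega^{(1)},\dots,\Omega^{(K)})$ with all eigenvalues in $[1/\kappa,\kappa]$, $M(\Omega)\le M$ and $L(\Omega)\le L$. We use the following conditions.

(A1). The groups are independent, $40\le m\le n_k\le C_0m$ for all $k$, and $p\ge\max(3,K)$.

(A2). $K^2M^2\le C_0\,n\log p$.

(A3). $p\ge(nML)^{\nu}$.

Condition (A2) covers the whole range $K=o(\log p)$, $M=o\{(n/\log p)^{1/2}\}$ considered by CLLX. It also lets $K$ grow as a power of $n$. Condition (A3) is needed only for the lower bound. Define

$$r^2=\frac Kn+\frac{ML\log p}{n}+\frac{KM^2}{n}\log\Big(1+\frac LM\sqrt{\frac{\log p}{K}}\Big).\tag{2}$$

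**Theorem 1.** *Assume (A1). For every $\Omega\in\mathcal U(M,L)$, with probability at least $1-p^{-4}$, the estimator of Section 2 satisfies*

$$D^2(\hat\Omega,\Omega)\le C\min\Big\{1,\ r^2+\frac{KM^2}{n}\log\Big(1+\frac{KL^2}{n}\Big)\Big\}.\tag{3}$$

*If (A2) also holds, then on the same event*

$$D(\hat\Omega,\Omega)\le C_1\min(1,r).\tag{4}$$

*The constants depend only on $\kappa$ and $C_0$.*

**Theorem 2.** *Assume (A1) and (A3). There are $c>0$ and $p_0$, depending only on $C_0$ and $\nu$, such that for $p\ge p_0$,*

$$\inf_{\tilde\Omega}\ \sup_{\Omega\in\mathcal U(M,L)}P\big\{D(\tilde\Omega,\Omega)\ge c\min(1,r)\big\}\ge\frac14.$$

*The infimum is over all estimators, possibly randomized, based on all $K$ samples. The bound holds even if the means are known to be zero.*

Under (A1)–(A3), the minimax rate is therefore $\min(1,r)$, and one estimator attains it for all $(M,L)$. With $h=L/M$, there are three regimes.

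| Range | Order of $nr^2$ |
|---|---|
| $K\le\log p$ | $ML\log p$ |
| $K>\log p$ and $h^2\le K/\log p$ | $K+ML(K\log p)^{1/2}$ |
| $K>\log p$ and $h^2>K/\log p$ | $ML\log p+KM^2\log(eh^2\log p/K)$ |

**Remark 1:** If $L\asymp M$, then

$$r\asymp\Big(\frac Kn\Big)^{1/2}+M\Big\{\frac{\log p+(K\log p)^{1/2}}{n}\Big\}^{1/2}.$$

For $K\le\log p$, this is (1) without the factor $(\log K)^{1/2}$. When $M$ and $K/\log p$ both diverge, it is also of smaller order than $M\{(K+\log p)/n\}^{1/2}$, the bound for the constrained estimator in Section 3.2.

**Remark 2:** By (2), $r\asymp(K/n)^{1/2}$ if and only if $K\gtrsim M^2L^2\log p$. With that many groups, the error is of the same order as for estimating a single scalar in each group.

At the other extreme, $L=KM$ gives $r\asymp M(K\log p/n)^{1/2}$. Proposition 1 of CLLX gives a lower bound of this order for estimators that treat the groups separately. Theorem 2 applies to joint estimators as well, which has the following consequence.

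**Corollary 1.** *For every sequence of estimators, there is a sequence of models satisfying conditions (C1)–(C4) of CLLX, with $M(\Omega)\le2$ and $K\to\infty$, on which*

$$P\big\{D(\tilde\Omega,\Omega)\ge c(K\log p/n)^{1/2}\big\}\ge1/4.$$

*Hence (1) does not hold under those conditions alone, for any constant $C$.*

**Remark 3:** The gap in their proof precedes display (S2) of their supplement. The groups are sorted there by a quantity that depends on two summation indices, and the sum is then evaluated as if the ordering were common to all terms.

### 3.2 A Convex Estimator for Dependent Groups

CLLX allow dependence between groups and bound only the condition numbers. In that setting, a change of objective in their program gives the rate in the first row of the table.

For a $p\times K$ array $\beta=(\beta_{lk})$ with columns $\beta^{(k)}$, put $M(\beta)=\max_k\sum_l|\beta_{lk}|$ and $L(\beta)=\sum_l\max_k|\beta_{lk}|$. Let $\hat\Sigma^{(k)}$ be the sample covariance matrix with divisor $n_k$. For each $j$ and each $a\in\{1,2,4,\dots,2^{\lceil\log_2K\rceil}\}$, solve

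$$\min_\beta\ \max\{M(\beta),L(\beta)/a\}\quad\text{subject to}\quad\max_i\sum_kw_k\big(\hat\Sigma^{(k)}\beta^{(k)}-e_j\big)_i^2\le\lambda^2.\tag{5}$$

Keep the solution with the smallest product $M(\beta)L(\beta)$, and use it for the $j$-th columns of $\check\Omega$.

**Proposition 1.** *(a) Whenever the true columns satisfy the constraint in (5) for every $j$,*

$$D(\check\Omega,\Omega)\le(1+\sqrt2)\{M(\Omega)L(\Omega)\}^{1/2}\lambda.$$

*(b) Let $(X^{(1)},\dots,X^{(K)})$ be jointly Gaussian, and let group $k$ be observed in the first $n_k$ of a sequence of independent copies. Assume the size conditions in (A1) and $K\log p\le m$. Suppose that the condition numbers are at most $M_0$. Suppose also that, for all $i,j$ and with means subtracted, the vector $\big(X^{(k)}_i(\Omega^{(k)}X^{(k)})_j\big)_{k\le K}$ has covariance matrix of spectral norm at most $M_1$. Then the hypothesis of (a) holds with probability at least $1-p^{-4}$ for $\lambda=C\{(K+\log p)/n\}^{1/2}$, where $C$ depends only on $C_0,M_0,M_1$.*

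### 3.3 Graphical Structure Recovery

Let $\mathcal S$ be the union of the $K$ edge sets. Given $M$ and $L$, let $\hat{\mathcal S}$ consist of the pairs $i\ne j$ with $\sum_kw_k(\hat\omega^{(k)}_{ij})^2>C_1^2r^2$. The triangle inequality and (4) give the next result.

**Corollary 2.** *Assume (A1), (A2) and $\Omega\in\mathcal U(M,L)$. If $\{\sum_kw_k(\omega^{(k)}_{ij})^2\}^{1/2}>2C_1r$ for all $(i,j)\in\mathcal S$, then $\hat{\mathcal S}=\mathcal S$ with probability at least $1-p^{-4}$.*

## 4. DISCUSSION

The rate (2) has a simple interpretation. A column may spend its $\ell_1$ budget on $M/\epsilon$ entries of size $\epsilon$, which together shift a diagonal entry by about $M\epsilon$. The budget $L$ forces a typical such location to be shared by about $KM/L$ groups. The largest $\epsilon$ at which the locations remain undetectable determines the last two terms of (2).

The bounds are not claimed to match outside (A2) and (A3). Without (A2), the bound (3) still holds, but we do not know whether its extra term is needed. Without a condition such as (A3), faster rates are possible, for example when $p$ is much smaller than $m$. The numerical constants in Section 2 were chosen to simplify the proofs, and we have not studied finite-sample performance.

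## S.1. PROOFS OF THEOREMS

Constants $c,C$ may change from line to line. Put

$$\ell=\log p,\qquad h=L/M,\qquad x=h(\ell/K)^{1/2},\qquad\tau=h\ell/K+\log(1+x).$$

Then $r^2=(K/n)(1+M^2\tau)$. By (A1), $Km\le n\le C_0Km$ and $w_k\le C_0/K$.

Let $\|V\|_{\psi_2}=\inf\{\sigma>0:Ee^{V^2/\sigma^2}\le2\}$. If $V_1,\dots,V_K$ are independent with $\|V_k\|_{\psi_2}\le\sigma$, Markov's inequality gives

$$P\{\|V\|_K^2>\sigma^2(1+y/K)\}\le e^{-y}.\tag{S1}$$

We begin with three lemmas.

**Lemma 1.** *Let $F\ge0$ be a convex 1-Lipschitz function of independent variables with values in $[-1,1]$. Then $P\{|F-(EF^2)^{1/2}|>8+y\}\le4e^{-y^2/16}$ for $y>0$.*

*Proof.* Talagrand (1996, Theorem 6.6) shows that $P(|F-\operatorname{med}F|\ge y)\le4e^{-y^2/16}$. Integration gives $E(F-\operatorname{med}F)^2\le64$. Hence $|(EF^2)^{1/2}-\operatorname{med}F|\le8$. □

**Lemma 2.** *Let $\sqrt s\,z$ be a sum of $s\ge2$ independent, identically distributed signs, and let $\theta=Ez$. For an integer $b\ge0$, put $\Delta_b(\theta)=E\phi_b(z)-\mu_b$. Then*

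$$\mu_b\le4e^{-b^2/2},\qquad0\le\Delta_b(\theta)\le\theta^2,\qquad\theta^2\le16b^2+2\Delta_b(\theta).$$

*Proof.* By Hoeffding's inequality, $\mu_b\le\int_0^\infty4ye^{-(b+y)^2/2}dy\le4e^{-b^2/2}$.

Let $\eta=\theta/\sqrt s$ be the mean of one sign. The function $\Phi(\eta)=E\phi_b(z)$ is an even polynomial. Differentiating the product measure twice gives

$$\Phi''(\eta)=\frac{s(s-1)}4E\big\{\phi_b(W+2/\sqrt s)-2\phi_b(W)+\phi_b(W-2/\sqrt s)\big\},$$

where $\sqrt s\,W$ is the sum of $s-2$ of the signs. The derivative $\phi_b'$ is nondecreasing and 2-Lipschitz, so $0\le\Phi''\le2(s-1)$. Since $\Phi'(0)=0$, the second claim follows.

For $b=0$, we have $\Delta_0(\theta)=(1-1/s)\theta^2\ge\theta^2/2$. For $b\ge1$, the last claim is immediate if $|\theta|\le4b$. Otherwise, Jensen's inequality and $\mu_b\le1$ give $\Delta_b(\theta)\ge9\theta^2/16-1\ge\theta^2/2$. □

**Lemma 3.** *Let $X$ be Gaussian, with the eigenvalues of its precision matrix in $[1/\kappa,\kappa]$. Fix $j$. For $j\notin S$, put $B(S)=\operatorname{Var}(X_j\mid X_S)-1/\omega_{jj}\ge0$. Let $\rho_l$ be the partial correlation of $X_l$ and $X_j$ given $X_S$, with $\rho_l=0$ for $l\in S$. Then, for every $T$ not containing $j$,*

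$$\sum_{l\ne j}\rho_l^2\le\kappa^3B(S),\qquad B(S\cup T)\le(1-\kappa^{-2})B(S)+2\sum_{l\notin T\cup\{j\}}|\omega_{lj}\rho_l|.$$

*Proof.* Let $A=(S\cup\{j\})^c$. We may assume $T\subset A$. Put $\Gamma=\operatorname{Cov}(X_A\mid X_S)$, $\gamma=\operatorname{Cov}(X_A,X_j\mid X_S)$ and $\beta=-\Omega_{Aj}/\omega_{jj}$. The regression of $X_j$ on all other coordinates shows that $\gamma=\Gamma\beta$ and $B:=B(S)=\beta'\Gamma\beta$.

Conditional covariance matrices have eigenvalues in $[1/\kappa,\kappa]$. Therefore

$$|\gamma|_2^2\le\kappa B,\qquad|\beta|_2^2\le\kappa B,\qquad|\gamma_l|/\kappa\le|\rho_l|\le\kappa|\gamma_l|,\qquad|\beta_l|\le\kappa|\omega_{lj}|.$$

This proves the first claim. With $E_T=\sum_{l\in A\setminus T}|\omega_{lj}\rho_l|$, we also have

$$B=\beta'\gamma\le(\kappa B)^{1/2}|\gamma_T|_2+\kappa^2E_T\le B/2+\kappa|\gamma_T|_2^2/2+\kappa^2E_T.$$

Hence $B-B(S\cup T)=\gamma_T'\Gamma_{TT}^{-1}\gamma_T\ge|\gamma_T|_2^2/\kappa\ge\kappa^{-2}B-2E_T$. □

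**Proof of Theorem 1.** Clipping ensures $D\le2\kappa$. If $M^2>m$, the minimum in (3) is bounded below by a positive constant, and (3) follows. So assume $M^2\le m$, and put

$$g=\max(1,L/\sqrt m),\qquad\bar\tau=\tau+\log(1+L^2/m),\qquad\delta=M(\bar\tau/m)^{1/2}.$$

Then $g\le h$, so

$$M^2\le\frac{ML}g,\qquad\frac{ML}{gm}=\frac M{\sqrt m}\min\Big(1,\frac L{\sqrt m}\Big)\le C\delta.\tag{S2}$$

*Step 1: the distribution in one round.* Fix $j$ and $u$, and condition on the earlier rounds. Let $B_k$ and $\rho_{lk}$ be the quantities of Lemma 3 for group $k$ and its current set $S^{(k)}$. Put $P_k=\sum_{l\ne j}\rho_{lk}^2\le\kappa^3B_k$.

Given the batch columns in $S^{(k)}$, the matrix $Q$ is fixed and annihilates the conditional mean of the batch. The rows of $Y^{(k)}$ are therefore independent centered Gaussian vectors with covariance $\operatorname{Cov}(X^{(k)}\mid X^{(k)}_{S^{(k)}})$. They are also independent across groups. In particular, the arrays $z$ and $\tilde z$ are independent. By the arcsine formula, $\theta_{lk}:=Ez_{lk}=E\tilde z_{lk}=(2\sqrt s/\pi)\arcsin\rho_{lk}$. Hence

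$$\frac2\pi\sqrt s\,|\rho_{lk}|\le|\theta_{lk}|,\qquad\sum_l\theta_{lk}^2\le sP_k.\tag{S3}$$

In view of Lemma 3, we must bound $E_k=\sum_{l\notin T^{(k)}\cup\{j\}}|\omega^{(k)}_{lj}\rho_{lk}|$. By (S3), $E_k\le\pi(E_{1k}+E_{2k})/(2\sqrt s)$, where

$$E_{1k}=\sum_{l:\ \pi_l>gs}|\omega^{(k)}_{lj}\theta_{lk}|,\qquad E_{2k}=\sum_{l\notin T^{(k)}:\ s<\pi_l\le gs}|\omega^{(k)}_{lj}\theta_{lk}|.$$

*Step 2: ranks beyond $gs$.* The statistic $F_{lb}$ is the distance from $(z_{lk})_{k\le K}$ to the cube $[-b,b]^K$. It is thus a convex 1-Lipschitz function of $Ks$ independent signs. Its second moment is $K\mu_b+\Lambda_{lb}$, where $\Lambda_{lb}=\sum_k\Delta_b(\theta_{lk})$.

There are at most $p^2$ pairs $(l,b)$, and $t-8\ge12(u\ell)^{1/2}$. By Lemma 1, with probability at least $1-4p^{-7u}$,

$$|F_{lb}-(K\mu_b+\Lambda_{lb})^{1/2}|\le t\quad\text{for all }l,b.\tag{S4}$$

On this event, $G_l\le\max_b\Lambda_{lb}\le\sum_k\theta_{lk}^2$ by Lemma 2. If $\pi_l>gs$, averaging over the $\pi_l$ largest scores and using (S3) gives

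$$G_l\le\frac1{gs}\sum_{l',k}\theta_{l'k}^2\le U:=\frac{K\|P\|_K}g.$$

For such $l$, the definition of $G_l$ and (S4) imply $(K\mu_b+\Lambda_{lb})^{1/2}\le(K\mu_b+U)^{1/2}+2t$. Squaring yields

$$\Lambda_{lb}\le2U+4t(K\mu_b)^{1/2}+8t^2.$$

By the Cauchy–Schwarz inequality and Lemma 2, for every $b\in\{0,\dots,p\}$,

$$\begin{aligned}\|E_1\|_K^2&\le\frac MK\sum_k\sum_{l:\ \pi_l>gs}|\omega^{(k)}_{lj}|\{16b^2+2\Delta_b(\theta_{lk})\}\\&\le16b^2M^2+\frac{2ML}K\{2U+4t(K\mu_b)^{1/2}+8t^2\}\\&\le CuM^2\{b^2+xe^{-b^2/4}+h\ell/K\}+\frac{4ML}g\|P\|_K.\end{aligned}$$

The second line uses $\Delta_b\ge0$ and $\sum_l\max_k|\omega^{(k)}_{lj}|\le L$.

Take $b=0$ if $x\le1$, and $b=\lceil2(\log x)^{1/2}\rceil$ otherwise. Since $x\le(K\ell)^{1/2}\le p$, we have $b\le p$. In both cases $b^2+xe^{-b^2/4}\le C\log(1+x)$. Therefore

$$\|E_1\|_K^2\le CuM^2\tau+\frac{4ML}g\|P\|_K.\tag{S5}$$

*Step 3: ranks between $s$ and $gs$.* If $g=1$, then $E_2=0$. Suppose $g>1$, and condition also on $z$, which fixes the ranks. Put $\xi_{lk}=\tilde z_{lk}-\theta_{lk}$. Let $\zeta_k$ be the smallest $y\ge0$ such that at most $s$ indices with $\pi_l>s$ satisfy $|\xi_{lk}|>c_l+y$. The inequalities of Markov and Hoeffding give

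$$P(\zeta_k>y)\le\frac2s\,e^{-y^2/2}\sum_{i>s}\frac{s^2}{i^2}\le2e^{-y^2/2}.$$

No independence across $l$ is needed here.

By (S3), at most $s$ indices have $|\theta_{lk}|>P_k^{1/2}$. So at most $2s$ indices with $\pi_l>s$ satisfy $|\tilde z_{lk}|-c_l>\zeta_k+P_k^{1/2}$, and all of them are selected. Every index in the sum $E_{2k}$ therefore satisfies

$$|\theta_{lk}|\le|\xi_{lk}|+2(\log g)^{1/2}+\zeta_k+P_k^{1/2}.$$

It follows that

$$E_{2k}\le M\{V_k+2(\log g)^{1/2}+P_k^{1/2}\},\qquad V_k=\zeta_k+M^{-1}\sum_{l\ne j}|\omega^{(k)}_{lj}\xi_{lk}|.$$

The $V_k$ are conditionally independent, and $\|V_k\|_{\psi_2}\le C$ by the triangle inequality. By (S1), $\|V\|_K^2\le C(1+u\ell/K)$ with probability at least $1-p^{-7u}$. Now $\ell/K\le\tau$, and $g>1$ implies $1+\log g\le C\log(1+L^2/m)$. Hence

$$\|E_2\|_K^2\le CuM^2\bar\tau+CM^2\|P\|_K.\tag{S6}$$

*Step 4: contraction.* The events in Steps 2 and 3 hold for all $j$ and $u$ except with probability $5p\sum_{u\ge1}p^{-7u}\le6p^{-6}$. Combine (S2), (S5) and (S6) with $P_k\le\kappa^3B_k$ and $1/s\le40u^3/m$. This gives $\|E\|_K^2\le Cu^4\delta^2+Cu^3\delta\|B\|_K$, and so

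$$\|E\|_K\le\frac{\|B\|_K}{4\kappa^2}+Cu^3\delta.$$

Let $a_u$ be the value of $\|B\|_K$ after round $u$, and let $a_{R+1}\le\kappa$ be its initial value. Applying Lemma 3 in each group gives

$$a_u\le\varrho\,a_{u+1}+Cu^3\delta,\qquad\varrho=1-1/(2\kappa^2).$$

Write $B^{(k)}_j$ for the final value of $B_k$ at node $j$. Since $R\ge(m/40)^{1/3}-1$, iteration yields

$$\max_j\big\|(B^{(k)}_j)_{k\le K}\big\|_K\le\kappa\varrho^R+C\delta\sum_{u\ge1}\varrho^{u-1}u^3\le C(m^{-1/2}+\delta).\tag{S7}$$

*Step 5: refitting.* Condition on the selected sets, and fix $i,j,k$. Let $\Theta=\operatorname{Cov}(X^{(k)}_I\mid X^{(k)}_J)$ and $\bar\omega^{(k)}_{ij}=(\Theta^{-1})_{ij}\in[-\kappa,\kappa]$.

Conditioning on more variables reduces the covariance, so $\Omega^{(k)}_{II}-\Theta^{-1}$ is positive semidefinite. Since $S^{(k)}_j\subset(I\cup J)\setminus\{j\}$,

$$(\Theta^{-1})_{jj}=\frac1{\operatorname{Var}(X^{(k)}_j\mid X^{(k)}_{(I\cup J)\setminus\{j\}})}\ge\frac1{1/\omega^{(k)}_{jj}+B^{(k)}_j}\ge\omega^{(k)}_{jj}-\kappa^2B^{(k)}_j.$$

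The same holds for $i$. Positive semidefiniteness then gives

$$|\bar\omega^{(k)}_{ij}-\omega^{(k)}_{ij}|\le\kappa^2\big(B^{(k)}_i+B^{(k)}_j\big)/2.\tag{S8}$$

Next, $f\hat\Theta$ is a Wishart matrix of dimension at most two, with scale $\Theta$ and $f\ge m/3$ degrees of freedom. For $0<y\le\kappa$, the inequality $\|\hat\Theta-\Theta\|_2\le y/(2\kappa^2)$ implies $\|\hat\Theta^{-1}-\Theta^{-1}\|_2\le y$. Clipping cannot increase the distance to $\bar\omega^{(k)}_{ij}$. By Bernstein's inequality,

$$P(|\hat\omega^{(k)}_{ij}-\bar\omega^{(k)}_{ij}|>y)\le Ce^{-cmy^2}.$$

The difference never exceeds $2\kappa$, so this extends to all $y>0$ after reducing $c$. These differences thus have $\psi_2$ norm at most $Cm^{-1/2}$, and they are conditionally independent over $k$. By (S1) with $y=8\ell$, except with probability $p^{-6}$,

$$\max_{i,j}\big\|(\hat\omega^{(k)}_{ij}-\bar\omega^{(k)}_{ij})_{k\le K}\big\|_K^2\le C\frac{K+\ell}{Km}.\tag{S9}$$

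Together, (S7)–(S9) give $D^2\le C\{(K+\ell)/n+\delta^2\}$ with probability at least $1-7p^{-6}\ge1-p^{-4}$. Since $1/m\le C_0K/n$ and $ML\ge1$, this proves (3).

Under (A2), $KL^2/n\le C_0x^2$, so $\log(1+KL^2/n)\le2C_0\log(1+x)$. Thus (3) implies (4). □

**Proof of Theorem 2.** It suffices to prove the bound separately with $(K/n)^{1/2}$ and with $\min\{1,M(K\tau/n)^{1/2}\}$ in place of $\min(1,r)$. All means are zero, and $\mathbf I$ denotes the identity matrix.

*Step 1: the parametric term.* Let $\Omega^{(k)}=\mathbf I+\sigma_k(4n_k)^{-1/2}e_1e_1'$, where the $\sigma_k$ are independent and uniform on $\{0,1\}$. These tuples lie in $\mathcal U(M,L)$. The Kullback–Leibler divergence of the law of sample $k$ under $\sigma_k=0$ from its law under $\sigma_k=1$ is at most $1/16$. Their total variation distance is therefore below $1/4$. The other samples are independent of $\sigma_k$ and of sample $k$, so any rule misidentifies $\sigma_k$ with probability at least $3/8$.

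Decode $\sigma_k$ by rounding $\tilde\omega^{(k)}_{11}$ to the nearer candidate. The number of errors is at most $K$ and has mean at least $3K/8$. It therefore exceeds $K/8$ with probability at least $2/7$. Each error contributes at least $1/(16n)$ to $D^2$, so $D^2\ge K/(128n)$ on that event.

*Step 2: a family of alternatives.* Put $\alpha=(1-1/\nu)/2$ and $H=\lfloor h\rfloor$, so that $h/2\le H\le K$. Let

$$v_1=\frac{\alpha H\ell}{2K},\qquad v_2=\log\{1+H(\alpha\ell/K)^{1/2}\},\qquad v=\max(v_1,v_2)\ge c\tau.$$

Define

$$\epsilon^2=\min\Big(\frac14,\frac v{2C_0m}\Big),\qquad d=\Big\lfloor\min\Big(\frac M{4\epsilon},\frac1{4\epsilon^2}\Big)\Big\rfloor\ge1,\qquad q=d\epsilon^2.$$

Then

$$\tfrac14\ge q\ge\tfrac18\min(1,M\epsilon)\ge c\min\{1,M(K\tau/n)^{1/2}\}.\tag{S10}$$

Since $v\ge v_1$ and $h\le n$, we have $\epsilon^{-2}\le Cn/h$. By (A3), $(dH)^2\le L^2/(16\epsilon^2)\le CnML\le Cp^{1-2\alpha}$. For large $p$, we can therefore choose $dH$ disjoint blocks in $\{2,\dots,p\}$, each of size $N=\lfloor(p-1)/(dH)\rfloor$, with

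$$dH/N\le Cp^{-2\alpha}.\tag{S11}$$

Index the blocks by $(a,b)$, where $a\le d$ and $b\le H$. Draw a location $i(a,b)$ uniformly from each block. For each $a$ and $k$, choose a label $b_{ak}\in\{1,\dots,H\}$ as follows.

- If $v_1\ge v_2$, take $b_{ak}\equiv k\pmod H$.
- If $v_1<v_2$, draw $b_{ak}$ uniformly.

Draw fair signs $\sigma_{ak}$, with all draws independent, and set

$$\beta^{(k)}=\epsilon\sum_{a=1}^d\sigma_{ak}e_{i(a,b_{ak})},\qquad\Sigma^{(k)}=\mathbf I+e_1\beta^{(k)\prime}+\beta^{(k)}e_1'.$$

As $|\beta^{(k)}|_2^2=q\le1/4$, the eigenvalues of $\Sigma^{(k)}$ lie in $[1/2,3/2]$. Its inverse is

$$\Omega^{(k)}=\mathbf I-e_1e_1'+\frac{(e_1-\beta^{(k)})(e_1-\beta^{(k)})'}{1-q}.$$

We have $\sum_l|\beta^{(k)}_l|=d\epsilon\le M/4$ and $\sum_l\max_k|\beta^{(k)}_l|\le dH\epsilon\le L/4$. Treating the first column and the other columns separately, and using $\epsilon\le1/2$ and $M\ge2$, gives

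$$M(\Omega)\le\max\{\tfrac43(1+M/4),\ 1+\tfrac23(1+M/4)\}\le M.$$

The same calculation gives $L(\Omega)\le L$. Every alternative thus lies in $\mathcal U(M,L)$, and $\omega^{(k)}_{11}\ge1+q$ for all $k$.

*Step 3: the alternatives are undetectable.* Let $P_0$ be the law of the data when all precision matrices equal $\mathbf I$. Let $P_1$ be the mixture over the alternatives. Write $f_\beta$ for the density of $N(0,\Sigma_\beta)$, where $\Sigma_\beta=\mathbf I+e_1\beta'+\beta e_1'$. Gaussian integration gives

$$\int\frac{f_\beta f_{\tilde\beta}}{f_0}=\det\{\mathbf I-(\Sigma_\beta-\mathbf I)(\Sigma_{\tilde\beta}-\mathbf I)\}^{-1/2}=(1-\beta'\tilde\beta)^{-1}.$$

For two independent draws from the prior, put $y_k=\beta^{(k)\prime}\tilde\beta^{(k)}\in[-1/4,1/4]$. Then

$$1+\chi^2(P_1,P_0)=E\prod_k(1-y_k)^{-n_k}.$$

Let $N_k$ be the size of the intersection of the supports of $\beta^{(k)}$ and $\tilde\beta^{(k)}$. Given all locations and labels, the $y_k$ are independent, and $y_k/\epsilon^2$ is a sum of $N_k$ independent fair signs.

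The even function $\psi(y)=\{(1-y)^{-n_k}+(1+y)^{-n_k}\}/2$ satisfies $\psi(0)=1$, $\psi'(0)=0$ and $\psi''\le4n_k^2\psi$ on $[0,1/4]$. Hence $\psi(y)/\cosh(2n_ky)$ is nonincreasing there, and $\psi(y)\le\cosh(2n_ky)$. Since $y_k$ is symmetric and $2n_k\epsilon^2\le v$, we obtain

$$1+\chi^2(P_1,P_0)\le E(\cosh v)^{\sum_kN_k}.$$

Let $J_a$ be the number of $b$ with $i(a,b)=\tilde i(a,b)$. Then $J=\sum_aJ_a$ is binomial with parameters $dH$ and $1/N$.

If $v_1\ge v_2$, each label serves at most $\lceil K/H\rceil\le2K/H$ groups. Therefore

$$(\cosh v)^{\sum_kN_k}\le e^{2KJv_1/H}=p^{\alpha J}.$$

If $v_1<v_2$, condition on the locations. Each pair $(a,k)$ then contributes to $\sum_kN_k$ independently, with probability $J_a/H^2$. Also $\cosh v_2-1\le(e^{v_2}-1)^2=H^2\alpha\ell/K$. The conditional expectation is therefore

$$\prod_a\{1+J_a(\cosh v_2-1)/H^2\}^K\le p^{\alpha J}.$$

In both cases, (S11) gives

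$$1+\chi^2(P_1,P_0)\le Ep^{\alpha J}\le\exp(dHp^\alpha/N)\le\exp(Cp^{-\alpha}).$$

For large $p$, the total variation distance between $P_0$ and $P_1$ is at most $1/2$. Every alternative is at $D$-distance at least $q$ from the null tuple. Consider the test that rejects when $\tilde\Omega$ is at distance at least $q/2$ from the null tuple. Its two error probabilities sum to at least $1/2$. Hence $P\{D(\tilde\Omega,\Omega)\ge q/2\}\ge1/4$ at the null or at some alternative. Now (S10) completes the proof. □

**Proof of Corollary 1.** Let $n_k=m\to\infty$, $K=\lfloor(\log m)^{1/2}\rfloor$, $p=n^2$, $\kappa=M=2$ and $L=2K$. Take independent groups with mean zero.

Condition (C1) of CLLX, with their $a=4$, requires $\log p=o\{n/(K^8\log^2n)\}$ and $K=o(\log p)$. Both hold. The condition numbers are at most 4, which gives their (C2). The variables $X^{(k)}_i(\Omega^{(k)}X^{(k)})_j$ are independent over $k$, with variances $\Sigma^{(k)}_{ii}\omega^{(k)}_{jj}+1\{i=j\}\le5$. This gives their (C3), and equal sample sizes give their (C4).

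For large $m$, (A1) holds, (A3) holds with $\nu=3/2$, and $(K\log p/n)^{1/2}\le r\le1$. Apply Theorem 2. Its proof uses finitely many tuples, so the probability bound holds at one of them. □

**Proof of Proposition 1.** (a) For $p\times K$ arrays $\beta$ and $y$, the Cauchy–Schwarz inequality gives

$$\sum_kw_k\Big(\sum_l\beta_{lk}y_{lk}\Big)^2\le M(\beta)\sum_{l,k}|\beta_{lk}|w_ky_{lk}^2\le M(\beta)L(\beta)\max_l\sum_kw_ky_{lk}^2.\tag{S12}$$

Some grid value $a$ lies between $L(\Omega)/M(\Omega)$ and twice this ratio. For that value, the true columns are feasible with objective at most $M(\Omega)$. The retained solution thus satisfies $M(\beta)L(\beta)\le aM(\Omega)^2\le2M(\Omega)L(\Omega)$.

Writing $\omega^{(k)}_i$ for the $i$-th column of $\Omega^{(k)}$, we have

$$\beta^{(k)}_i-\omega^{(k)}_{ij}=\omega^{(k)\prime}_i(\hat\Sigma^{(k)}\beta^{(k)}-e_j)-(\hat\Sigma^{(k)}\omega^{(k)}_i-e_i)'\beta^{(k)}.$$

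Applying (S12) to each term proves (a).

(b) We may take the means to be zero. Fix $i,j$, and put $Z_{tk}=X^{(k)}_{ti}(\Omega^{(k)}X^{(k)}_t)_j-1\{i=j\}$ and $\bar Z_k=n_k^{-1}\sum_{t\le n_k}Z_{tk}$. Then

$$(\hat\Sigma^{(k)}\Omega^{(k)}-\mathbf I)_{ij}=\bar Z_k-\bar X^{(k)}_i(\Omega^{(k)}\bar X^{(k)})_j.$$

For a unit vector $a\in\mathbb R^K$, the variable $a'\bar Z$ is a sum over $t\le C_0m$ of the independent terms $\sum_{k:n_k\ge t}a_kZ_{tk}/n_k$. Each term is a centered Gaussian quadratic form with variance at most $M_1/m^2$. By diagonalization, its sub-exponential norm is at most $C/m$. Since $K+\ell\le2m$, Bernstein's inequality and a $1/2$-net of size $5^K$ give $|\bar Z|_2^2\le C(K+\ell)/m$, except with probability $p^{-7}$.

The second term is a product of two centered normal variables whose variances have product at most $M_0/m^2$. Except with probability $p^{-7}$, its absolute value is at most $C\ell/m\le C\{\ell/(Km)\}^{1/2}$ for every $k$. Finally, use $w_k\le C_0/K$ and take a union bound over $i,j$. □
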